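# A Short Proof of the Minimax Rate for Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro and Nowak determined, up to a logarithmic factor, how fast the excess risk of an active learner can decay when the decision boundary is smooth and the labels near it are noisy. This paper gives an elementary proof of their theorem. The upper bound refines a piecewise polynomial estimate by majority votes and needs no noisy binary search. The lower bound compares the learner with one that sees fair coins near the boundary, and needs neither a packing nor Fano's inequality. Hoeffding's inequality is the only probabilistic result quoted. The two bounds agree up to a constant, so the logarithmic factor is removed as well.

**Index Terms**

Active Learning, Boundary Fragments, Minimax Rates, Multiscale Sampling

## I. Introduction

A *passive* learner is handed labels at random locations, while an *active* learner chooses each location after seeing the earlier labels. Castro and Nowak [1] measured the value of this freedom in a version of Tsybakov's model [2]. The decision boundary in $[0,1]^d$ is the graph of an $\alpha$-smooth function, and the bias of a label grows like the distance to the boundary raised to the power $\kappa-1$. With $\rho=(d-1)/\alpha$, they placed the minimax excess risk after $n$ labels between constant multiples of

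$$n^{-\frac{\kappa}{2\kappa+\rho-2}}\qquad\text{and}\qquad(\log n/n)^{\frac{\kappa}{2\kappa+\rho-2}}.$$

They left open whether the logarithm is necessary.

Their upper bound follows a plan from [3], [4]: locate the boundary on many vertical lines, each searched from scratch, and then interpolate. The line search is the hard part. In [1] it rests on the Burnashev–Zigangirov theorem [5], applied on three shifted grids whose answers are then reconciled. Yan, Chaudhuri and Javidi [6] and Locatelli, Carpentier and Kpotufe [7] search with sequential tests instead. They gain adaptivity to unknown parameters, and they too lose logarithmic factors. The lower bound in [1] combines a Varshamov–Gilbert packing, a Fano-type theorem, Kullback–Leibler estimates, and a comparison of excess risk with a metric. The one in [7] also uses Fano's method.

We prove that the minimax excess risk is of order exactly $n^{-\kappa/(2\kappa+\rho-2)}$, using none of these tools. For the upper bound, no line needs to be searched from scratch. The interpolant at one dyadic scale leaves only a *constant* number of candidate heights at the next scale, so the learner can take a majority vote at all of them. For the lower bound, we hide independent bits in a thin strip and replace the labels there by fair coins. The learner must then guess the bits blindly, and the Cauchy–Schwarz inequality shows that the true labels help little.

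These two arguments give the lower bounds of [1] (its Theorems 1 and 3 and Propositions 1 and 3) and sharpen its polynomial upper bounds (Theorems 2 and 4). When $d=\kappa=1$ the exponent above is undefined. The exponential rate in that case, which [1] takes from [5], is neither used nor reproved here.

Several ingredients are borrowed. The hard distributions and the use of Lagrange interpolation come from [1]. As reported there, Korostelev [3] removed the logarithm for $\kappa=\alpha=1$ by a refined interpolation scheme. We know that work only through [1], and it may anticipate our construction in that case. Dyadic scales appear in [7], where the line searches restart at each scale. For thresholds, Ramdas and Singh [8] use shrinking windows and the fact that late rounds cannot move an estimate far. Failure probabilities that vary geometrically across rounds are familiar from median elimination [9]. Our change of measure is an instance of a known method [10], which has also been developed for interactive problems [11]. The contribution here is to combine these ideas so that the line search disappears.

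Section II fixes the model, and Section III describes the voting step on one line. Section IV states the bounds and gives the learner. Section V closes with remarks, and the Appendices prove the two theorems.

## II. Problem Formulation

Write a feature vector as $x=(u,z)\in[0,1]^{d-1}\times[0,1]$. Let $X$ be uniform, let $Y\in\{0,1\}$, and put $\eta(x)=\Pr(Y=1\mid X=x)$. The Bayes classifier is the set $G^*=\{\eta\ge1/2\}$, and a classifier $G\subseteq[0,1]^d$ has excess risk

$$\mathcal E(G)=\int_{G\triangle G^*}|2\eta(x)-1|\,dx .\tag{1}$$

A feature density bounded above and away from zero changes (1) by a bounded factor, so both theorems extend to such densities.

An *active learner* has a random seed $\xi$. For $t=1,\dots,n$ it chooses $X_t$ as a measurable function of $\xi,Y_1,\dots,Y_{t-1}$. Given these variables, it receives a Bernoulli label $Y_t$ with mean $\eta(X_t)$. Its output $\widehat G_n$ is determined by the seed and the labels. We call the learner *passive* if the $X_t$ are i.i.d. uniform points contained in the seed.

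Fix $\alpha,L>0$, $\kappa\ge1$, $0<c<C$ and $0<\delta<1/2$. Let $k$ be the largest integer strictly below $\alpha$.

**Definition 1.** The class $\Sigma(L,\alpha)$ consists of the $k$ times continuously differentiable functions $g:[0,1]^{d-1}\to[0,1]$ whose degree-$k$ Taylor polynomials $T_u$ satisfy

$$|g(u')-T_u(u')|\le L\|u'-u\|^\alpha\quad\text{for all }u,u'.$$

A distribution belongs to the *boundary fragment* class $\mathrm{BF}$ if $G^*=\{z\ge g(u)\}$ for some $g\in\Sigma(L,\alpha)$ and, with $0^0=1$,

$$|\eta(u,z)-1/2|\ge c\,|z-g(u)|^{\kappa-1}\quad\text{wherever }|\eta(u,z)-1/2|\le\delta,\tag{2}$$

$$|\eta(u,z)-1/2|\le C\,|z-g(u)|^{\kappa-1}\quad\text{everywhere}.\tag{3}$$

The requirement that $g$ take values in $[0,1]$ is implicit in the line searches of [1] and explicit in [6], [7]. For $d=1$ we regard $[0,1]^0$ as one point of measure one and set $\alpha=1$. Then $g$ is a threshold and $\rho=0$.

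Throughout,

$$s=2\kappa+\rho-2,\qquad c_0=\min\{c,\delta\}.$$

Thus $s>0$ unless $d=\kappa=1$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $d,\alpha,L,\kappa,c,C,\delta$.

We use Hoeffding's inequality [12] in the following form. If $\bar Y$ is the average of $N$ independent Bernoulli variables with mean $p$, and $r>0$, then each of the events $\bar Y\ge p+r$ and $\bar Y\le p-r$ has probability at most $e^{-2Nr^2}$.

## III. One-Dimensional Threshold Classifiers

On the vertical line over a point $u$, the Bayes classifier is a threshold at $\theta=g(u)$. We need only a way to improve a guess $a\in\mathbb R$ of this threshold by a constant factor.

Fix a step $\epsilon\in(0,1]$ and integers $K,N\ge1$. A *scan around $a$* takes a vote at each of the $2K+1$ heights

$$z=a+i\epsilon,\qquad i=-K,\dots,K.$$

The vote is the majority of $N$ fresh labels at $(u,z)$, with ties counted as 1. Heights below 0 vote 0 and heights above 1 vote 1, without any query. The scan returns the lowest height $v$ that votes 1, or the top height if none does. Whatever the labels are,

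$$|v-a|\le K\epsilon.\tag{4}$$

The scan *errs* if some height $z$ with $|z-\theta|\ge\epsilon$ has a vote different from $\mathbf 1\{z\ge\theta\}$. Nothing is required of the votes closer to $\theta$, so it does not matter how the heights are aligned with the threshold.

**Lemma 1.** *Given the past, a scan errs with probability at most $(2K+1)\exp(-2Nc_0^2\epsilon^{2\kappa-2})$. If it does not err and $|a-\theta|\le K\epsilon$, then $|v-\theta|\le2\epsilon$.*

*Proof:* At a queried height with $|z-\theta|\ge\epsilon$, condition (2) gives $|\eta-1/2|\ge c_0\epsilon^{\kappa-1}$. Hoeffding's inequality and a union bound prove the first claim.

For the second, either $v$ votes 1, so that $v>\theta-\epsilon$, or $v=a+K\epsilon\ge\theta$. Likewise, either $v-\epsilon$ is a height that votes 0, so that $v-\epsilon<\theta+\epsilon$, or $v=a-K\epsilon\le\theta$. ∎

With $K=4$, a scan that does not err halves the uncertainty about a threshold, and one can repeat it with half the step. The next section does this for a whole boundary, interpolating between repetitions.

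## IV. Boundary Fragments ($d\ge1$)

### A. Minimax Lower Bounds

**Theorem 1.** *Let $s>0$ and $n\ge1$. Every active learner satisfies*

$$\sup_{\mathrm{BF}}\ \mathbb E\,\mathcal E(\widehat G_n)\gtrsim n^{-\kappa/s}.$$

Appendix A contains the proof. Changing one estimate in it gives the passive counterpart.

**Proposition 1.** *Let $s\ge0$ and $n\ge1$. Every passive learner satisfies*

$$\sup_{\mathrm{BF}}\ \mathbb E\,\mathcal E(\widehat G_n)\gtrsim n^{-\kappa/(s+1)}.$$

### B. Upper Bounds

Take the nested dyadic partitions of $[0,1]^{d-1}$. Level $j$ has $2^{j(d-1)}$ *cells* of side $2^{-j}$, and we associate with it the accuracy

$$\epsilon_j=2^{-j\alpha}.$$

The *nodes* of the unit cube are the points of $\{\frac1{k+2},\dots,\frac{k+1}{k+2}\}^{d-1}$. Those of any other cell are obtained by scaling and translation.

Let $\mathcal P$ be the space of polynomials of degree at most $k$ in each variable. By Lagrange's formula, any values at the nodes of a cell $I$ are taken by exactly one $p\in\mathcal P$, and

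$$\sup_I|p|\le\Lambda\max_{\text{nodes of }I}|p|.\tag{5}$$

Here $\Lambda$ is the sum of the sup norms of the Lagrange basis polynomials on the unit cube. By scaling, the same constant serves every cell. Put

$$L'=Ld^{\alpha/2},\qquad K=\left\lceil2^\alpha\big(\Lambda(2+L')+L'\big)\right\rceil .$$

**The learner of depth $J$.** Start from $g_0=0$. For $j=0,\dots,J-1$, do the following in each cell $I$ of level $j$.

1. Over each node $w$ of $I$, scan around $g_j(w)$ with step $\epsilon_j$, using
$$N_j=\left\lceil\alpha\kappa\,c_0^{-2}\,(J-j)\,\epsilon_j^{2-2\kappa}\right\rceil$$
labels per vote.
2. Define $g_{j+1}$ on $I$ as the member of $\mathcal P$ that interpolates the returned heights.

The output is $\widehat G_n=\{(u,z)\in[0,1]^d:z\ge g_J(u)\}$.

Each cell takes $V=(2K+1)(k+1)^{d-1}$ votes, so the learner uses at most $n_J=V\sum_{j<J}2^{j(d-1)}N_j$ labels. We choose the largest $J\ge0$ with $n_J\le n$.

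**Theorem 2.** *Let $s>0$ and $n\ge1$. This learner satisfies*

$$\sup_{\mathrm{BF}}\ \mathbb E\,\mathcal E(\widehat G_n)\lesssim n^{-\kappa/s}.$$

The proof is in Appendix B. Together, Theorems 1 and 2 determine the minimax excess risk up to a constant factor.

## V. Final Remarks

The logarithm disappears because excess risk is an integral, so the estimate need not be accurate everywhere at once. Its value at one point depends on a bounded number of votes per level. Coarse votes are cheap and can be made very reliable. Fine votes account for most of the budget, but their mistakes do little harm.

The learner uses $L$, $c$ and $\delta$ only through $K$ and $c_0$. Appendix B remains valid for any larger $K$ and smaller $c_0$, with constants that grow polynomially in $K$ and $1/c_0$. Taking $K=1/c_0=\lceil\log\log n\rceil$ therefore gives a learner that knows only $\alpha$ and $\kappa$ and, for large $n$, loses only a power of $\log\log n$. This is still within the upper bound of [1]. We do not address adaptation to $\alpha$ and $\kappa$, for which see [7].

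## Appendix A: Proof of Theorem 1 and Proposition 1

*The distributions.* Let $m\ge1$ be an integer, $M=m^{d-1}$ and $\epsilon=\lambda m^{-\alpha}$, where $\lambda\in(0,1]$. Fix a smooth function $h:\mathbb R^{d-1}\to[0,1]$ that is supported in $(0,1)^{d-1}$ and equals 1 on $[1/4,3/4]^{d-1}$. For bits $\omega_l$ indexed by $l\in\{0,\dots,m-1\}^{d-1}$, set

$$g_\omega(u)=\epsilon\sum_l\omega_l\,h(mu-l).$$

For $d=1$ this means a single bit and $g_\omega=\epsilon\omega$.

The summands have disjoint supports, so $0\le g_\omega\le\epsilon$ and the derivatives of order $i$ are $O(\epsilon m^i)$. The degree-$k$ Taylor remainder at distance $r$ is therefore at most a constant, independent of $\lambda,m,\omega$, times

$$\epsilon\min\{(mr)^k,(mr)^{k+1}\}\le\epsilon(mr)^\alpha=\lambda r^\alpha .$$

Fix $\lambda$ small enough that every $g_\omega$ lies in $\Sigma(L,\alpha)$.

Let $\psi(r)=\min\{cr^{\kappa-1},1/2\}$ for $r\ge0$ and $\psi(r)=-\psi(-r)$ for $r<0$. Since $c<C$, we can fix $b>1$ with $c\,(\frac b{b-1})^{\kappa-1}\le C$. Define the strip $S=\{z\le b\epsilon\}$ and

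$$\eta_\omega(u,z)=\frac12+\begin{cases}\psi(z-g_\omega(u))&\text{on }S,\\ \psi(z)&\text{off }S.\end{cases}$$

Conditions (2) and (3) are immediate on $S$. Off $S$ they follow from $0<z-g_\omega\le z\le\frac b{b-1}(z-g_\omega)$. Thus $\eta_\omega$ defines a member of $\mathrm{BF}$ with boundary $g_\omega$. It does not depend on $\omega$ off $S$, and on $S$

$$|2\eta_\omega-1|\le\beta:=2c(b\epsilon)^{\kappa-1}.$$

*Each wrong bit costs risk.* Consider the disjoint boxes

$$B_l=\{u:mu-l\in[1/4,3/4]^{d-1}\}\times[\epsilon/3,2\epsilon/3].$$

Each has volume $\gtrsim\epsilon/M$, and on it $|2\eta_\omega-1|\ge2\psi(\epsilon/3)\gtrsim\epsilon^{\kappa-1}$. The box $B_l$ lies inside $G^*$ if $\omega_l=0$ and outside $G^*$ if $\omega_l=1$.

Set $\widehat\omega_l=0$ if $\widehat G_n$ covers at least half of $B_l$, and $\widehat\omega_l=1$ otherwise. Let $H$ count the indices with $\widehat\omega_l\ne\omega_l$. For each of them at least half of the box is misclassified, so by (1)

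$$\mathcal E(\widehat G_n)\gtrsim\epsilon^\kappa H/M.\tag{6}$$

*Many bits are wrong.* Draw $\omega$ uniformly, independently of the seed, and let $P$ be the law of $(\omega,\xi,Y_1,\dots,Y_n)$. Let $Q$ be the law when every query in $S$ is answered by a fair coin instead. Under $Q$ the seed and labels are independent of $\omega$, so $H$ is binomial with parameters $M$ and $1/2$. Hoeffding's inequality gives

$$Q(H\le M/4)\le e^{-M/8}.$$

The likelihood ratio is

$$W=\frac{dP}{dQ}=\prod_{t=1}^n\Big(1+\mathbf 1\{X_t\in S\}\,(2Y_t-1)\big(2\eta_\omega(X_t)-1\big)\Big).$$

Under $Q$, given $\omega,\xi,Y_1,\dots,Y_{t-1}$, the $t$-th factor has second moment at most $1+\beta^2\mathbf 1\{X_t\in S\}$. Conditioning successively gives $\mathbb E_QW^2\le e^{n\beta^2}$. By the Cauchy–Schwarz inequality,

$$P(H\le M/4)^2\le\mathbb E_QW^2\cdot Q(H\le M/4)\le e^{n\beta^2-M/8}.\tag{7}$$

Take the smallest $m$ with $n\beta^2\le M/16$. Since $M/\beta^2$ is a constant multiple of $m^{\alpha s}$, we have $m\lesssim n^{1/(\alpha s)}$, and so $\epsilon\gtrsim n^{-1/s}$. By (7), $P(H>M/4)\ge1-e^{-1/32}$. By (6), the expected excess risk averaged over $\omega$ is then $\gtrsim\epsilon^\kappa\gtrsim n^{-\kappa/s}$. This proves Theorem 1.

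For a passive learner, the points $X_t$ are determined by $\xi$ and fall in $S$ independently, each with probability at most $b\epsilon$. Hence

$$\mathbb E_QW^2\le\mathbb E\prod_{t=1}^n\big(1+\beta^2\mathbf 1\{X_t\in S\}\big)\le e^{nb\epsilon\beta^2}.$$

Using $b\epsilon\beta^2$ in place of $\beta^2$ in (7) and in the choice of $m$ replaces $s$ by $s+1$. This proves Proposition 1. ∎

## Appendix B: Proof of Theorem 2

*The budget.* Since $2^{j(d-1)}=\epsilon_j^{-\rho}$ and $s>0$, every depth $J$ satisfies

$$n_J\lesssim\sum_{j<J}(J-j)\,\epsilon_j^{-s}\le\epsilon_J^{-s}\sum_{i\ge1}i\,2^{-\alpha si}\lesssim\epsilon_J^{-s}.$$

The chosen depth has $n<n_{J+1}$, and therefore

$$\epsilon_J\lesssim n^{-1/s}.\tag{8}$$

*The first error.* Fix $u\in[0,1]^{d-1}$, and let $I_0\supseteq I_1\supseteq\cdots$ be the cells containing it. Let $\tau$ be the first level $j<J$ at which a scan over a node of $I_j$ errs, with $\tau=J$ if there is none. By Lemma 1 and the choice of $N_j$,

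$$\Pr(\tau=j)\le Ve^{-2\alpha\kappa(J-j)}\le V(\epsilon_J/\epsilon_j)^{2\kappa},\qquad j<J.\tag{9}$$

*Up to level $\tau$ the estimate is accurate.* We show by induction that

$$|g_j-g|\le K\epsilon_j\ \text{ on }I_j,\qquad j\le\tau.\tag{10}$$

For $j=0$ this holds because $0\le g\le1$. Suppose it holds for some $j<\tau$. Lemma 1 then gives $|g_{j+1}-g|\le2\epsilon_j$ at the nodes of $I_j$. The Taylor polynomial $T_u$ belongs to $\mathcal P$ and is within $L'\epsilon_j$ of $g$ on $I_j$. Applying (5) to $g_{j+1}-T_u$, we obtain on $I_j\supseteq I_{j+1}$

$$|g_{j+1}-g|\le|g_{j+1}-T_u|+|T_u-g|\le\Lambda(2+L')\epsilon_j+L'\epsilon_j\le K\epsilon_{j+1}.$$

*After level $\tau$ it moves little.* For every $j<J$, both $g_j$ and $g_{j+1}$ agree on $I_j$ with members of $\mathcal P$. By (4) and (5), they differ there by at most $\Lambda K\epsilon_j$, whatever the labels are. Together with (10), this gives

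$$|g_J(u)-g(u)|\le K\epsilon_\tau+\Lambda K\sum_{j\ge\tau}\epsilon_j\lesssim\epsilon_\tau .$$

By (9), uniformly in $u$,

$$\mathbb E|g_J(u)-g(u)|^\kappa\lesssim\mathbb E\,\epsilon_\tau^\kappa\le\epsilon_J^\kappa\Big(1+V\sum_{j<J}(\epsilon_J/\epsilon_j)^\kappa\Big)\lesssim\epsilon_J^\kappa .$$

A point $(u,z)$ is misclassified only if $z$ lies between $g(u)$ and $g_J(u)$. Integrating (3) over that interval and using (8), we conclude that

$$\mathbb E\,\mathcal E(\widehat G_n)\le\frac{2C}{\kappa}\int_{[0,1]^{d-1}}\mathbb E|g_J(u)-g(u)|^\kappa\,du\lesssim\epsilon_J^\kappa\lesssim n^{-\kappa/s}.\qquad∎$$

## References

[1] R. M. Castro and R. D. Nowak, "Minimax bounds for active learning," *IEEE Transactions on Information Theory*, vol. 54, no. 5, pp. 2339–2353, 2008.

[2] A. B. Tsybakov, "Optimal aggregation of classifiers in statistical learning," *The Annals of Statistics*, vol. 32, no. 1, pp. 135–166, 2004.

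[3] A. P. Korostelev, "On minimax rates of convergence in image models under sequential design," *Statistics & Probability Letters*, vol. 43, pp. 369–375, 1999.

[4] A. Korostelev and J.-C. Kim, "Rates of convergence for the sup-norm risk in image models under sequential designs," *Statistics & Probability Letters*, vol. 46, pp. 391–399, 2000.

[5] M. V. Burnashev and K. S. Zigangirov, "An interval estimation problem for controlled observations," *Problems of Information Transmission*, vol. 10, pp. 223–231, 1974.

[6] S. Yan, K. Chaudhuri, and T. Javidi, "Active learning from imperfect labelers," in *Advances in Neural Information Processing Systems*, 2016, arXiv:1610.09730.

[7] A. Locatelli, A. Carpentier, and S. Kpotufe, "An adaptive strategy for active learning with smooth decision boundary," in *Algorithmic Learning Theory*, 2018, arXiv:1711.09294.

[8] A. Ramdas and A. Singh, "Algorithmic connections between active learning and stochastic convex optimization," in *Algorithmic Learning Theory*, 2013, arXiv:1505.04214.

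[9] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, vol. 7, pp. 1079–1105, 2006.

[10] X. Chen, A. Guntuboyina, and Y. Zhang, "On Bayes risk lower bounds," *Journal of Machine Learning Research*, vol. 17, 2016, arXiv:1410.0503.

[11] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, "Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability," 2024, arXiv:2410.05117.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.
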